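\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\tO}{\tilde{O}}
\allowdisplaybreaks

\title{Beyond the $1/T$ Rate: Near-Optimal Reward Consensus for Decentralized Multi-agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Devices that learn to share a random access channel have little bandwidth to spare for the learning itself. Oh et al.\ proposed an actor-critic method in which each consensus step averages a single reward value. After $T$ steps, they bound the squared policy gradient by $O(1/T)$ plus terms that do not vanish. In this work, we remove those terms and improve the rate. When the devices know the $d$-dimensional policy class and share observations and random bits, our actor-critic method attains $\tO(\min\{d^{4/5}T^{-6/5},T^{-2/3}\})$ after $T$ scalar consensus steps. Accuracy $\epsilon$ thus costs $\tO(\min\{d,1/\epsilon\}^{2/3}\epsilon^{-5/6})$ scalars per link, compared with $O(d/\epsilon)$ for exchanging gradients, and $\tO(\epsilon^{-2})$ samples. We prove that this scalar count is optimal up to logarithms in the statistical query model, for every $d$ above a polylogarithmic threshold. When policies, actions, and observations are all private, we obtain the rate $\tO(\sqrt d/T)$, again with no error floor.
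\end{abstract}

\section{Introduction}

\textbf{1) Background and Motivations:}
In a random access (RA) network, each device decides for itself when to transmit. Multi-agent reinforcement learning (MARL) can tune these decisions without a controller, provided that the devices learn how their behavior affects the others. Every message sent for this purpose competes with data traffic. We therefore ask how many scalars a link must carry before the network reaches a stationary policy.

\smallskip\noindent
\textbf{2) The Reward Consensus Approach and Limitations:}
Oh et al.~\cite{Oh25} let the devices average only their rewards, using $G$ gossip rounds per step. Their main result \cite[Theorem 2]{Oh25} bounds $\E\|\nabla J\|^2$ after $T$ steps by $O(1/T)$ plus four terms: a critic estimation error, a consensus error, a critic approximation error, and the constant $72N(r_{\max}+(1+\gamma)R_w)^2$. No choice of $T$ or $G$ makes the last two small. Their critic bound also takes $G=\tO(1/\epsilon)$ for accuracy $\epsilon$.

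Stronger guarantees are available elsewhere (Table~\ref{tab}). The best scalar count that we can extract from earlier work is $\tO(\min\{d/\epsilon,\epsilon^{-3/2}\})$, where $d$ is the number of policy parameters. It never falls below $1/\epsilon$, the number of iterations of gradient ascent.

\smallskip\noindent
\textbf{3) Our Approach and Contributions:}
We train the critic to predict how the policy gradient \emph{changes}. A wrong prediction lets the critic reduce its squared error, which is bounded, so predictions cannot be wrong often. Our contributions are the following.
\begin{itemize}
\item We give an actor-critic (AC) algorithm that reaches $\E\|\nabla J\|^2\le\epsilon$ with $\tO(\min\{d,1/\epsilon\}^{2/3}\epsilon^{-5/6})$ scalar consensus steps and logarithmic $G$ (Theorems~\ref{thm:critic} and~\ref{thm:actor}). For $d<1/\epsilon$, this improves on $d/\epsilon$ by a factor $d^{1/3}\epsilon^{-1/6}$ and on $\epsilon^{-3/2}$ by a factor $(d\epsilon)^{-2/3}$. For larger $d$ it matches $\epsilon^{-3/2}$.
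\item That algorithm needs common information (Assumption~\ref{ass:common}), which \cite{Oh25,Chen22} do not require. Without it, we show that $\tO(\sqrt d/\epsilon)$ steps suffice, at a larger polynomial sample cost (Theorem~\ref{thm:private}).
\item We prove a lower bound matching the first result for all algorithms that access rewards through approximate weighted expectations (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Cost of reaching $\E\|\nabla J\|^2\le\epsilon+\text{floor}$, up to logarithms. Here $d_c$ is the critic dimension. Scalar counts for earlier methods are ours. Rows marked $\dagger$ use Assumption~\ref{ass:common}.}
\label{tab}
\begin{tabular}{l|c|c}
\hline
Method & Scalars per link & Floor\\\hline
Reward consensus \cite{Oh25} & $G/\epsilon$ & constant and critic errors\\
Mini-batch AC \cite{Chen22} & $\epsilon^{-2}+d_c/\epsilon$ & critic approximation\\
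Gradient exchange \cite{Chen18} & $d/\epsilon$ & none\\
Variance reduction \cite{Shen19,Xu20}, sharing each return$^\dagger$ & $\epsilon^{-3/2}$ & none\\\hline
Theorem~\ref{thm:actor}$^\dagger$ & $\min\{d,1/\epsilon\}^{2/3}\epsilon^{-5/6}$ & none\\
Theorem~\ref{thm:private} & $\sqrt d/\epsilon$ & none\\\hline
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the problem. The algorithms are analyzed in Section~\ref{sec:alg} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:conc} lists what remains open.

\section{Related Work}\label{sec:related}

\textbf{1) Communication in Decentralized MARL:}
Consensus-based AC goes back to \cite{Zhang18}, and a variant sending two scalars per iteration was studied asymptotically in \cite{Lin19}. Closest to \cite{Oh25} and to our work is \cite{Chen22}, which uses $\tO(\epsilon^{-2})$ samples and $\tO(\epsilon^{-1})$ rounds. Each round there carries a critic vector or $O(1/\epsilon)$ rewards. Neural critics are treated in \cite{Zhang25}, with global guarantees under Fisher nondegeneracy and approximation assumptions. More recently, \cite{Xiong26} saves rounds by importance sampling around a base policy. The localized AC method of \cite{Zhang26} converges up to approximation and localization errors, and that paper also explains why stationarity is the natural target for product policies.

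\smallskip\noindent
\textbf{2) Optimization from Scalar Measurements:}
Gradient descent is now known to be optimal for general smooth functions already in fixed dimension \cite{Fixed26}. Our faster rate uses the linearity of $J$ in the reward. For functions in a reproducing kernel Hilbert space, which have a similar structure, \cite{Wu23} proves the rate $O(d/T)$ from $T$ noiseless evaluations.

We borrow several tools. Anchor points come from SVRG \cite{Johnson13,Papini18} and normalized steps from SPIDER \cite{Fang18}. The critic update is a form of randomized Kaczmarz iteration \cite{Strohmer09}, which SEGA \cite{Hanzely18} applies to gradient vectors, and its features resemble compatible features \cite{Sutton99}. Removing the top eigenspace before random probing is as in Hutch++ \cite{Meyer21}. Theorem~\ref{thm:private} uses tree-structured gradient differences \cite{Asi21}. The lower bound combines statistical query arguments \cite{Kearns98,Feldman17} with the idea of a sequentially revealed chain \cite{Carmon20}. Recursive hidden paths appear, for a derivative oracle, in \cite{Box26}.

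\section{System Model and Problem Formulation}\label{sec:model}

We use the MARL model of \cite{Oh25}. There are $N$ devices with finite action sets and an unknown transition kernel. Device $i$ follows $\pi_{\theta_i}$ and privately receives $r_i^{(t)}=R_i(s^{(t)},\boldsymbol a^{(t)})$. With $\theta=(\theta_1,\dots,\theta_N)\in\R^d$, $\pi_\theta=\prod_i\pi_{\theta_i}$, and $\gamma\in[0,1)$, the objective is
\[
J(\theta)=\E_{\pi_\theta}\sum_{t\ge0}\gamma^t\,\frac1N\sum_{i=1}^Nr_i^{(t)} .
\]
Training proceeds in independent episodes from the initial distribution. No mixing assumption is needed.

In one \emph{consensus step}, each device submits a scalar $c_i$. The network runs $G$ gossip rounds with a weight matrix $\mathbf L$. It then runs $N-1$ rounds in which each device keeps the largest value in its neighborhood. All devices end with the \emph{same} number, which is within $\sqrt N\sigma_{\mathbf L}^G\max_i|c_i|$ of the average, where $\sigma_{\mathbf L}=\|\mathbf L-\mathbf 1\mathbf 1^\top/N\|$.

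Our goal is to output $\hat\theta$ with $\E\|\nabla J(\hat\theta)\|^2\le\epsilon$ using as few consensus steps $T$ as possible. The notation $\tO$ hides logarithms, the network parameters, $\gamma$, and the constants in our assumptions. It never hides powers of $d$.

\section{The Proposed Reward Consensus Approach}\label{sec:alg}

\subsection{Likelihood Ratios: A Primer}

For an episode of length $H$, define the normalized returns
\[
Y_i=\frac{1-\gamma}{r_{\max}}\sum_{t<H}\gamma^tr_i^{(t)},\qquad Y=\frac1N\sum_iY_i .
\]
We work in the coordinates $x=\Lambda\theta$, where $\Lambda=\max\{HC_\psi,\sqrt{HL_\psi}\}$ and the constants are those of Section~\ref{ssec:analysis}. Let $P_x$ be the law of an episode, $\E_x$ its expectation, and $F(x)=\E_xY$. Put $\ell_x=\sum_{t<H}\log\pi_{x/\Lambda}(\boldsymbol a^{(t)}|s^{(t)})$. For a base point $b$, the likelihood ratio $W_x=\exp(\ell_x-\ell_b)$ does not involve the transition kernel, and
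\begin{equation}\label{eq:lr}
\nabla F(x)=\E_b[Y\nabla W_x].
\end{equation}
Thus all gradients near $b$ are linear measurements of one function $Y$.

\subsection{The Proposed Actor-Critic Algorithm}

Algorithm~\ref{alg} has one parameter, an integer $K\ge2$. Set
\begin{gather*}
D=\min\{d,K^2\},\qquad q=\lceil(DK)^{1/3}\rceil,\qquad k=\lceil q^2/K\rceil,\qquad p=\frac{q^2}{kK},\\
\rho=6q/K,\qquad n=\lceil24q^2\ln K\rceil,\qquad \tau_0=\frac1{K^2\sqrt d}.
\end{gather*}
Note that $k\le q\le K$ and $p\le1$. Let $H$ be the least integer with $\sum_{t\ge H}(t+1)\gamma^t\le1/K$.

We write $\hE$ for the average over the current batch. To \emph{query} a function $u$ of the episode means to run one consensus step on the numbers $\hE[Y_iu]$. All our queries have $|u|\le3\sqrt d$. We take $G$ to be the least positive integer with $3\sqrt{Nd}\,\sigma_{\mathbf L}^G\le\tau_0$, so that a query returns $\hE[Yu]$ within $\tau_0$. Expressions containing $Y$ in the algorithm are evaluated with these returned values.

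\begin{algorithm}[t]
\caption{Actor-Critic with Sketched Reward Consensus (run by every device).}\label{alg}
\DontPrintSemicolon
$x\leftarrow\Lambda\theta^{(0)}$\;
\For{each of $K$ stages}{
 $b\leftarrow x$ and $Q\leftarrow0$. All episodes of this stage are fresh draws from $P_b$.\;
 \For{$t=0,\dots,K-1$}{
  \lIf{$d\ge K^2$}{$\bar\phi\leftarrow0$ and $\bar g\leftarrow0$}
  \If{$d<K^2$ and $q$ divides $t$}{
   \emph{Anchor:} $\bar\phi\leftarrow\nabla W_x$. On $K^2$ episodes, query each coordinate of $\bar\phi$ and set $\bar g\leftarrow\hE[Y\bar\phi]$.\;}
  $\phi\leftarrow(\nabla W_x-\bar\phi)/\rho$\;
  On $n$ episodes, compute $\hat\Sigma=\hE[\phi\phi^\top]$. Let $\Pi$ project onto its top $\min\{k-1,d\}$ orthonormal eigenvectors $u_j$, and put $\phi^\perp=(I-\Pi)\phi$.\;
  Draw a second batch of $n$ episodes and query each $\langle u_j,\phi\rangle$.\;
  $g\leftarrow\bar g+\rho\,\hE[Y\Pi\phi+Q\phi^\perp]$\;
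  \If{a shared coin with bias $p$ lands heads}{
   Draw shared uniform $z_1,\dots,z_k\in\{\pm1\}^d$ and query each $\langle z_j,\phi^\perp\rangle$.\;
   \emph{Critic:} $Q\leftarrow Q+\frac15\sum_{j=1}^k\langle z_j,\hE[(Y-Q)\phi^\perp]\rangle\,\langle z_j,\phi^\perp\rangle$\;}
  \emph{Actor:} record $(x,g)$ and set $x\leftarrow x+g/(K\|g\|)$, with $0/0=0$.\;}}
\textbf{Output:} $\hat\theta=\hat x/\Lambda$, with $\hat x$ uniform among the $\lceil K^2/2\rceil$ records of smallest $\|g\|$.\;
\end{algorithm}

The critic $Q$ is a function of the episode, stored as a sum of at most $K$ updates. An anchor costs $d$ scalars and is refreshed every $q$ steps. Between anchors, the critic costs about $q^2/K$ scalars per step. Our choice of $q$ balances the two. When $d\ll\sqrt K$, most actor updates use no communication.

\subsection{Theoretical Performance Analysis}\label{ssec:analysis}

\begin{assumption}[Bounded Reward]\label{ass:r}
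$|R_i|\le r_{\max}$ for every device $i$.
\end{assumption}
\begin{assumption}[Smooth Policies]\label{ass:s}
For all $(s,\boldsymbol a)$, the score $\nabla_\theta\log\pi_\theta(\boldsymbol a|s)$ has norm at most $C_\psi$ and is $L_\psi$-Lipschitz in $\theta$.
\end{assumption}
\begin{assumption}[Consensus Matrix]\label{ass:c}
The communication graph is connected, $\mathbf L$ is doubly stochastic, and $\sigma_{\mathbf L}<1$.
\end{assumption}
\begin{assumption}[Common Information]\label{ass:common}
The devices know the map $\theta\mapsto\pi_\theta$ and the initial point $\theta^{(0)}$, and they share random bits. The policies depend on the state through an observation that all devices receive.
\end{assumption}

Assumption~\ref{ass:s} is the usual score condition \cite{Chen22}; it replaces the regularity imposed directly on $J$ in \cite{Oh25}. Under Assumption~\ref{ass:common}, every device can reproduce the joint action and so maintain identical copies of $x$ and $Q$. In the RA model of \cite{Oh25}, the delays and the channel status are such a common observation. Queue lengths may remain hidden.

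By Assumptions~\ref{ass:r} and~\ref{ass:s}, we have $|Y_i|\le1$, and both $\ell_x$ and $\nabla\ell_x$ are $1$-Lipschitz in $x$. For $x,y$ within distance $1$ of $b$, it follows that $W_x\le e$ and
\begin{equation}\label{eq:lip}
\|\nabla W_x\|\le3,\qquad\|\nabla W_x-\nabla W_y\|\le6\|x-y\|.
\end{equation}
Hence $|F|\le1$, $\|\nabla F\|\le1$, and $\nabla F$ is $6$-Lipschitz. A stage stays within distance $1$ of $b$ and within $q/K$ of its latest anchor, so $\|\phi\|\le1$. This also holds when $d\ge K^2$, since then $\rho=6$.

We first analyze the critic. It need not approximate $Y$ well. Its error only has to be nearly orthogonal to the features that the actor uses.

\begin{theorem}[Finite-Time Critic Convergence Rate]\label{thm:critic}
Let Assumptions~\ref{ass:r}--\ref{ass:common} hold. Fix a stage and condition on everything before it. Let $Q_t$ be the critic at the start of step $t$, and put $\Delta_t=Y-Q_t$, $v_t=\E_b[\Delta_t\phi_t^\perp]$, and $\|f\|_b^2=\E_bf^2$. Then
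\[
\max_t\E\|\Delta_t\|_b^2\le15,\qquad\frac1K\sum_{t=0}^{K-1}\E\|v_t\|^2\le\frac{75}{q^2}.
\]
\end{theorem}

\begin{proof}
Condition on the history up to the definition of $\phi_t$, and drop the index $t$. Let $\Sigma=\E_b[\phi\phi^\top]$ and $S=(I-\Pi)\Sigma(I-\Pi)$. Both $S$ and $\hat\Sigma$ have trace at most $1$, so
\[
\|S\|\le1/k+\|\hat\Sigma-\Sigma\|_F .
\]
The Frobenius error has mean at most $n^{-1/2}\le1/(2k)$ and changes by at most $2/n$ when one episode changes. By McDiarmid's inequality, the event $\mathcal G=\{\|S\|\le2/k\}$ fails with probability at most $\exp(-n/(8k^2))\le K^{-3}$.

Now condition also on the first batch, and suppose that the coin lands heads. The vector $\hat v=\hE[\Delta\phi^\perp]$ has mean $v$, and
\[
\E\|\hat v\|^2\le\min\{\|v\|^2+\|\Delta\|_b^2/n,\ \|\Delta\|_b^2\}.
\]
With exact consensus, the new residual would be $\Delta^+=\Delta-\frac15\langle y,\phi^\perp\rangle$, where $y=\sum_jz_jz_j^\top\hat v$. Therefore
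\begin{equation}\label{eq:pot}
\E\|\Delta^+\|_b^2=\|\Delta\|_b^2-\tfrac{2k}5\|v\|^2+\tfrac1{25}\E[y^\top Sy].
\end{equation}
For a uniform sign vector $z$,
\[
\E_z[(z^\top\hat v)^2z^\top Sz]=\|\hat v\|^2\operatorname{tr}S+2\hat v^\top S\hat v-2\sum_i\hat v_i^2S_{ii}\le3\|\hat v\|^2 .
\]
The $z_j$ are independent, so $\E_z[y^\top Sy]\le(k^2\|S\|+3k)\|\hat v\|^2$. This is at most $5k\|\hat v\|^2$ on $\mathcal G$, and at most $4k^2\|\hat v\|^2$ always. Substituting in \eqref{eq:pot} gives
\[
\E\|\Delta^+\|_b^2\le\Big(1+\frac k{5n}+\frac{4k^2}{25}\mathbf 1_{\mathcal G^c}\Big)\|\Delta\|_b^2-\frac k5\|v\|^2 .
\]
On tails, $\Delta^+=\Delta$. Average over the coin and the first batch. Since $pk=q^2/K$, $n\ge q^2$, and $kq^2\le K^3$, we get
\[
\E\|\Delta^+\|_b^2\le(1+1/K)\|\Delta\|_b^2-\frac{q^2}{5K}\E\|v\|^2 .
\]
Consensus errors change the critic by at most $k\tau_0\sqrt d/5\le1/(5K)$ pointwise. Young's inequality then gives $\|\Delta_{t+1}\|_b^2\le(1+1/K)\|\Delta^+\|_b^2+1/K$. Hence
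\[
\E\|\Delta_{t+1}\|_b^2\le(1+1/K)^2\,\E\|\Delta_t\|_b^2-\frac{q^2}{5K}\E\|v_t\|^2+\frac1K .
\]
Unrolling from $\|\Delta_0\|_b\le1$ shows that, for all $t\le K$,
\[
\E\|\Delta_t\|_b^2+\frac{q^2}{5K}\sum_{t'<t}\E\|v_{t'}\|^2\le2e^2<15.\qedhere
\]
\end{proof}

Theorem~\ref{thm:critic} holds along the actor's own adaptive path and needs no eigenvalue condition on the features. We now turn to the main result.

\begin{theorem}[Convergence Rate with Sketched Reward Consensus]\label{thm:actor}
Let Assumptions~\ref{ass:r}--\ref{ass:common} hold. Run Algorithm~\ref{alg}, but stop and output $\theta^{(0)}$ if the number of heads exceeds $2pK^2$. The algorithm uses at most $20D^{2/3}K^{5/3}$ consensus steps and $O(K^4/q+q^2K^2\log K)$ episodes. For an absolute constant $C$,
\[
\E\|\nabla J(\hat\theta)\|^2\le\frac{C\,r_{\max}^2\Lambda^2}{(1-\gamma)^2K^2}.
\]
Consequently, a budget of $T$ consensus steps gives
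\[
\E\|\nabla J(\hat\theta)\|^2=\tO\big(\min\{d^{4/5}T^{-6/5},\,T^{-2/3}\}\big),
\]
and accuracy $\epsilon$ takes $\tO(\min\{d,1/\epsilon\}^{2/3}\epsilon^{-5/6})$ scalars per link and $\tO(\epsilon^{-2})$ samples.
\end{theorem}

\begin{proof}
\emph{Gradient error.} First ignore the stopping rule. By \eqref{eq:lr}, the error $\varepsilon=g-\nabla F(x)$ at any step is
\[
\varepsilon=(\bar g-\E_b[Y\bar\phi])+\rho(\hE-\E_b)[Y\Pi\phi+Q\phi^\perp]-\rho v,
\]
up to a consensus error of norm at most $\rho\sqrt d\,\tau_0\le6/K^2$. The first term has mean square $O(K^{-2})$, by \eqref{eq:lip} and the choice of $\tau_0$. By Theorem~\ref{thm:critic}, $\E\|Q\|_b^2=O(1)$, so the second has mean square $O(\rho^2/n)=O(K^{-2})$. The mean square of the third, averaged over a stage, is at most $75\rho^2/q^2=O(K^{-2})$. Let $\bar\varepsilon^2$ be the average of $\|\varepsilon\|^2$ over all $K^2$ steps. Then $\E\bar\varepsilon^2=O(K^{-2})$.

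\emph{Ascent.} By smoothness, each step increases $F$ by at least $(\|g\|-\|\varepsilon\|)/K-3/K^2$. Since $|F|\le1$, the average of $\|g\|$ is at most $5/K+\bar\varepsilon$. Each record eligible for output has $\|g\|$ at most twice this average. The average of $\|\varepsilon\|^2$ over these records is at most $2\bar\varepsilon^2$. Thus
\[
\E\|\nabla F(\hat x)\|^2\le8\,\E(5/K+\bar\varepsilon)^2+4\,\E\bar\varepsilon^2=O(K^{-2}).
\]
The number of heads is binomial with mean $pK^2\ge K$. By the Chernoff bound, the stopping rule applies with probability at most $e^{-K/3}$. As $\|\nabla F\|\le1$, it adds only $O(K^{-2})$.

\emph{Truncation.} The expected reward at time $t$ has $\theta$-gradient of norm at most $r_{\max}C_\psi(t+1)$. By the choice of $H$,
\begin{equation}\label{eq:trunc}
\Big\|\nabla J(\theta)-\frac{r_{\max}\Lambda}{1-\gamma}\nabla F(\Lambda\theta)\Big\|\le\frac{r_{\max}C_\psi}K .
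\end{equation}
This proves the bound on $\E\|\nabla J(\hat\theta)\|^2$.

\emph{Cost.} Anchors occur only if $d<K^2$, and then $dK\le q^3$. They use $K\lceil K/q\rceil d\le2Kq^2$ queries. The eigenvectors use at most $K^2(k-1)\le Kq^2$ queries, and the critic at most $2pkK^2=2Kq^2$. The total is at most $5Kq^2\le20D^{2/3}K^{5/3}$. The number of episodes is at most $2K^4/q+2nK^2$. Finally, $H$, $\Lambda$, and $G$ are $\tO(1)$, so solving for $K$ gives the remaining claims.
\end{proof}

The queries of one actor step can be sent together, so the algorithm needs $\tO(1/\epsilon)$ communication rounds. The saving in scalars therefore preserves the sample and round bounds of \cite{Chen22}. Its price is Assumption~\ref{ass:common} and more local computation, since each device evaluates the joint policy.

\subsection{Extension to Private Policies}

Suppose now that each device knows only its own policy, observations, actions, and rewards.

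\begin{theorem}[Convergence Rate with Private Policies]\label{thm:private}
Under Assumptions~\ref{ass:r}--\ref{ass:c}, there is an algorithm that submits only linear combinations of local returns to consensus and reaches $\E\|\nabla J(\hat\theta)\|^2\le\epsilon$ with $\tO(\sqrt d/\epsilon)$ consensus steps, logarithmic $G$, and polynomially many episodes.
\end{theorem}

\begin{proof}
Fix a power of two $M\ge2$. Let $s_i(x)=\nabla_{x_i}\ell_x$, which device $i$ can compute. Then $\nabla_iF(x)=\E_x[Ys_i(x)]$.

\emph{Estimating a difference.} Fix $x,y$ and an integer $k\ge1$, and let $\bar P=(P_x+P_y)/2$. The inequality $|e^a-e^{a'}|\le|a-a'|(e^a+e^{a'})/2$ gives $|dP_x-dP_y|\le\|x-y\|\,d\bar P$. Hence, for every unit vector $u$,
\[
|\langle u,\nabla_iF(x)-\nabla_iF(y)\rangle|\le2\,\E_{\bar P}|\langle u,s_i(x)-s_i(y)\rangle|+\|x-y\|\,\E_{\bar P}|\langle u,s_i(y)\rangle| .
\]
Device $i$ estimates the second-moment matrices of these two random vectors from $k^2$ episodes under each policy. Let $V_i$ be the span of the top $k$ eigenvectors of both estimates, or the whole space if its dimension is smaller than $k$. For a vector of norm at most $B$ with second-moment matrix $\Sigma$,
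\[
\E\sup_{u\perp V_i,\ \|u\|\le1}u^\top\Sigma u\le B^2/k+\E\|\hat\Sigma-\Sigma\|_F\le2B^2/k .
\]
So the component of $\nabla_iF(x)-\nabla_iF(y)$ orthogonal to $V_i$ has mean square at most $20\|x-y\|^2/k$.

The devices take turns measuring the component in $V_i$. For each $u$ in an orthonormal basis of $V_i$, device $i$ shifts its own parameter by $\varsigma u$. One consensus step on differences of average local returns estimates
\[
[F(x+\varsigma u)-F(x)-F(y+\varsigma u)+F(y)]/\varsigma .
\]
The other devices need not know $u$. The bias is at most $6\varsigma$, and the variance with $n'$ episodes per policy is at most $4/(n'\varsigma^2)$. Polynomial $n'$ and $1/\varsigma$, with logarithmic $G$, make the mean squared error within $V_i$ at most $1/M$.

Thus $N\min\{2k,d\}$ steps estimate $\nabla F(x)-\nabla F(y)$ with mean squared error at most $N(20\|x-y\|^2/k+1/M)$. The same argument, applied to $s_i(x_0)$ with $k=M$, gives in $NM$ steps an estimate $g_0$ of $\nabla F(x_0)$ with mean squared error at most $3N/M$.

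\emph{The iteration.} Let $\mu=1+\log_2M$ and $\eta=1/(12\mu\sqrt N)$. Run $x_{t+1}=x_t+\eta g_t$ for $t<M$. For $t\ge1$, let $2^\nu$ be the largest power of two dividing $t$. Define $g_t$ as $g_{t-2^\nu}$ plus the estimate of $\nabla F(x_t)-\nabla F(x_{t-2^\nu})$ with $k=4^\nu$. The number of consensus steps is at most
\[
NM+N\sum_\nu M2^{-\nu}\min\{2\cdot4^\nu,d\}=O(NM\sqrt d).
\]
Each $\varepsilon_t=g_t-\nabla F(x_t)$ is a sum of at most $\mu$ estimation errors, and an estimate of level $\nu$ is used by $2^\nu$ iterates. Also,
\[
\|x_t-x_{t-2^\nu}\|^2\le2^\nu\eta^2\sum_{t-2^\nu\le t'<t}\|g_{t'}\|^2,
\]
and for fixed $\nu$ these intervals are disjoint. Therefore
\[
\sum_t\E\|\varepsilon_t\|^2\le20N\mu^2\eta^2\sum_t\E\|g_t\|^2+3N\mu^2\le\tfrac12\sum_t\E\|g_t\|^2+3N\mu^2 .
\]
Smoothness and $\eta\le1/12$ give
\[
F(x_{t+1})-F(x_t)\ge\tfrac\eta2\big(\|\nabla F(x_t)\|^2+\tfrac12\|g_t\|^2-\|\varepsilon_t\|^2\big).
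\]
Summing, $\sum_t\E\|\nabla F(x_t)\|^2\le4/\eta+3N\mu^2$. As in \cite{Oh25}, output the iterate at a uniformly random index. Choosing $H$ so that \eqref{eq:trunc} holds with $K=M$, we see that $M=\tO(1/\epsilon)$ suffices.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\subsection{Setting and Result}

A \emph{statistical query algorithm with tolerance $\tau$} knows everything except the rewards. At each step it chooses a policy and a function $u$ of the episode with $|u|\le1$. It receives $\E[Yu]$ up to an adversarial error of size $\tau$. This models reward consensus with unlimited samples and finitely many gossip rounds.

Replacing batch averages by expectations turns Algorithm~\ref{alg} into such an algorithm, for any $\tau\le1/(3dK^2)$, and the proof of Theorem~\ref{thm:actor} still applies. The next theorem shows that its query count is then optimal up to logarithms.

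\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $0<\tau\le\epsilon\le1/4$, $L=\log_2(1/\tau)$, and $d\ge CL^2$. There is a single-state problem with a $d$-parameter policy class and $r_{\max}=C_\psi=L_\psi=1$ such that any randomized statistical query algorithm with tolerance $\tau$ that, for every reward, finds $\hat\theta$ with $\|\nabla J(\hat\theta)\|^2\le\epsilon$ with probability at least $1/2$ must make, in the worst case, at least
\[
\big\lfloor\min\{d,1/\epsilon\}^{2/3}\epsilon^{-5/6}/L^C\big\rfloor
\]
queries.
\end{theorem}

We hide many $m$-bit words in the reward and force the algorithm to read them in order. All words use the same $m$ coordinates, and a counter in $O(L^2)$ further coordinates selects the active one.

Symbols are reused freely in this section. We write $a\lesssim b$ if $a\le L^{O(1)}b$. Let $\kappa=\lceil C_1L\rceil$, and let $\delta$ be the least power of two that is at least $2\sqrt\epsilon L^{C_2}$. The constants $C_1$ and $C_2$ are fixed below, and the bounds on the construction do not depend on $C_2$. Put $m=\min\{\lfloor d/2\rfloor,\delta^{-2}\}$. If $\delta^{-2}<16\kappa$, the claimed bound is zero for large $C$. We may therefore assume $m\ge16\kappa$.

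Let $h=2^{-\ell_0}$ be the least power of two that is at least $(m\delta^2)^{1/3}$, so that $\delta\le h\le1$. Put $2^{\ell_1}=1/(h\delta)$ and $w_\ell=\min\{1,2^\ell h\}$. Fix a smooth nondecreasing function $\lambda$ that is $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.

\subsection{The Hard Objective}

A \emph{puzzle} is a pair of smooth functions $(P,\chi)$ with $0\le\chi\le1$ and $0\le P\le B$ for a specified bound $B$. It is \emph{$c_0$-steep} if $\|\nabla(P+c\chi)\|\ge1$ wherever $\chi<1$, for every $c\in[0,c_0]$. It is \emph{steep} if this holds for all $c_0$. The trivial puzzle $\mathcal T=(0,1)$ is steep.

\textbf{1) Words:} By the Gilbert--Varshamov bound, there is a code in $\{0,1\}^m$ with distance at least $m/4$ and at least $2^{m/8}$ words. For a secret codeword $k$ and $x\in\R^m$, put $t_i=\sqrt m\,x_i/h-\pi k_i/2$ and $s_k=\frac1m\sum_i\sin^2t_i$. Define
\[
P=\frac{A_0h}m\sum_i(1+\cos t_i),\qquad\chi=1-\lambda(8s_k),\qquad B=2A_0h .
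\]
Here $\|\nabla P\|=A_0\sqrt{s_k}$, and $\chi<1$ implies $s_k>1/32$. Also $\|\nabla\chi\|=O(1/h)$ and $\|\nabla^2\chi\|=O(1/h^2)$. So this puzzle is $25\kappa h$-steep for some $A_0=O(\kappa)$. Distinct codewords satisfy $s_k+s_{k'}\ge1/4$, so their functions $\chi$ have disjoint supports.

\textbf{2) Joins:} Let $\mathcal P'=(P',\chi')$ and $\mathcal P''=(P'',\chi'')$ be puzzles in the same variables, with bounds $B'$ and $B''$. A join of width $w$ adds the coordinates $(wy,wz)$, where $(y,z)\in[-4,4]^{\kappa}\times[-4,4]$, and a secret key $k\in\{\pm1\}^\kappa$. Gradients are taken with respect to $(wy,wz)$ and the old variables. Put
\[
r=\|y-k\|,\qquad\beta=1-\lambda(r),\qquad B^*=B'+25\kappa w .
\]
Fix a smooth nonincreasing $\alpha:[0,\infty)\to[0,1]$ that is constant near $0$, vanishes beyond $3/4$, and has $\alpha'\le-1$ on $[1/4,1/2]$. Define $\mathrm{Join}_w(\mathcal P',\mathcal P'')$ by
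\begin{align*}
P={}&\lambda(-z)\big[P'+w\chi'(25\kappa-r^2)\big]+w\big[25-(z+1)^2+\alpha(r)\big]\\
&+\beta\big[B^*(1-\lambda(-z))+w(4z+16)+\lambda(z)P''\big],\\
\chi={}&\beta\lambda(z)\chi''.
\end{align*}
All three brackets are nonnegative, and the first is at most $B^*$. So we can take $B=B^*+B''+58w$. Informally, solving $\mathcal P'$ draws $y$ toward the key, and the key moves the switch $z$ from $\mathcal P'$ to $\mathcal P''$.

\begin{lemma}\label{lem:join}
If $\mathcal P'$ is $25\kappa w$-steep and $\mathcal P''$ is steep, then their join is steep.
\end{lemma}
\begin{proof}
Let $\Phi=P+c\chi$ with $c\ge0$, and consider a point with $\chi<1$. Every term of $\Phi$ is nonincreasing in $r$. If $1/4\le r\le1/2$, the term $w\alpha(r)$ therefore gives slope at least $1$.

If $r>1/2$, then $\beta=0$. For $z\ge-1/2$, the derivative in $wz$ is at most $-2(z+1)\le-1$. For $z<-1/2$ we have $\lambda(-z)=1$. If $\chi'=1$, the radial slope is at least $2r>1$. If $\chi'<1$, the gradient in the old variables is that of $P'+c'\chi'$ with $c'\in[0,25\kappa w]$, so its norm is at least $1$.

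If $r<1/4$, then $\beta=1$. The first bracket is at most $B^*$, so the derivative in $wz$ is at least $2(1-z)$. This suffices for $z\le1/2$. For $z>1/2$ we have $\chi''=\chi<1$, and the gradient in the old variables is that of $P''+c\chi''$.
\end{proof}

\textbf{3) The recursion:} Define
\[
\mathcal P_0=\mathrm{Join}_{w_0}(\text{word},\mathcal T),\qquad
\mathcal P_\ell=\mathrm{Join}_{w_\ell}\big(\mathrm{Join}_{w_\ell}(\mathcal P_{\ell-1},\mathcal P_{\ell-1}'),\mathcal T\big),
\]
where $\mathcal P'_{\ell-1}$ is a copy of $\mathcal P_{\ell-1}$ in the same variables with its own secrets. The bounds satisfy $B_\ell=2B_{\ell-1}+O(\kappa w_\ell)$, so $w_\ell\le B_\ell\lesssim2^\ell h$.

From now on let $(P,\chi)=\mathcal P_{\ell_1}$, which is steep by Lemma~\ref{lem:join}. It depends on $x$ and on $n=(2\ell_1+1)(\kappa+1)=O(L^2)$ join coordinates $\xi_i$. Write $w(i)$ for the width of $\xi_i$. Then
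\begin{equation}\label{eq:in}
|\xi_i|\ge2w(i)\quad\Longrightarrow\quad\xi_i\,\partial_iP\le0\ \text{ and }\ \partial_i\chi=0 .
\end{equation}
To see this, consider the join that introduces $\xi_i$. If $|y_i|\ge2$, then $\alpha(r)$ and $\beta$ vanish, and $-r^2$ decreases outward. If $|z|\ge2$, the derivative in $wz$ is $-2(z+1)+4\beta$, whose sign is opposite to that of $z$. In both cases $\partial_i\chi=0$. Later joins preserve \eqref{eq:in} because they combine puzzles with nonnegative weights.

The recursion tree has $S_0=2^{\ell_1}$ words and $S\le4S_0$ nodes with secrets. Number the secrets $k_1,\dots,k_S$ so that each join's key comes after the secrets of its first argument and before those of its second. A point with $\chi=1$ determines $k_S$.

\textbf{4) Expansion in known features:} The \emph{gate} $\Gamma$ of a node is a product over its ancestors. The factor is $\lambda(-z)$ if the node lies in that ancestor's first argument, and $\beta\lambda(z)$ otherwise. Expanding the recursion writes $P$ as a sum of \emph{terms}, each a coefficient times a feature. A word contributes the $3m$ features
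\[
\tfrac{h^2}m\Gamma,\qquad\tfrac{h^2}m\Gamma\cos(\sqrt m\,x_i/h),\qquad\tfrac{h^2}m\Gamma\sin(\sqrt m\,x_i/h)\qquad(i\le m),
\]
with coefficients $A_0/h$ times $1$, $1-k_i$, and $k_i$. A join of level $\ell$, with $w=w_\ell$, contributes the following.
\[
\begin{array}{l|l}
\text{feature}&\text{coefficient}\\\hline
w^2\Gamma\lambda(-z)\chi'y_i\quad(i\le\kappa)&2k_i/w\\
w^2\Gamma\lambda(-z)\chi'(24\kappa-\|y\|^2)&1/w\\
w^2\Gamma(25-(z+1)^2)&1/w\\
(w^2/B_\ell)\,\Gamma\{w\alpha(r)+\beta[B^*(1-\lambda(-z))+w(4z+16)]\}&B_\ell/w^2
\end{array}
\]
In these two displays, $k_i$ denotes a coordinate of the node's own secret.

The \emph{label} of a feature consists of its node, its type, and the values of the secrets in its formula. Its \emph{rank} is the largest index of these secrets, or $0$ if there are none. Let $\mathcal I$ be the set of labels over \emph{all} values of the secrets. The dictionary $(f_a)_{a\in\mathcal I}$ does not depend on the true secrets. We have $\delta P=\sum_ac_af_a$, where $c_a=0$ for labels that disagree with them. Let $\|f\|_*$ be the maximum of $\sup|f|$, $\sup\|\nabla f\|$, and the Lipschitz constant of $\nabla f$.

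\begin{lemma}\label{lem:feat}
\textup{(a)} The terms of rank less than $j$ depend only on $k_1,\dots,k_j$.

\textup{(b)} $\|\sum_a\sigma_af_a\|_*\lesssim1$ for all $\sigma\in[-1,1]^{\mathcal I}$.

\textup{(c)} There is a fixed partition of $\mathcal I$ into groups $I_0,\dots,I_M$, with $M\ge2$ and $\log M\lesssim1$, such that $\sum_{a\in I_\nu}c_a^2\lesssim1$ for every $\nu$. The supports of the groups $I_1,\dots,I_M$ are pairwise at distance at least $1/2$ in the join coordinates.
\end{lemma}
\begin{proof}
(a) A coefficient of node $j$ can depend only on $k_j$. When it does, the feature has rank $j-1$. Indeed, $\chi'$ contains the preceding secret for a join, and the gate contains it for every word but the first.

(b) Distinct gates at the same depth have disjoint supports. At a fixed node, so do the versions of $\chi'$, and those of $\alpha(r)$ and $\beta$, for distinct secrets. So any point lies in the supports of $\lesssim1$ join features, and of the word features of at most one gate. A join feature of level $\ell$ is $w_\ell^2$ times a function whose $j$-th derivative is $\lesssim w_\ell^{-j}$ for $j\le2$, because every width in its formula is at least $w_\ell/2$. The weighted sum of the word features of one gate has the same form, with $h$ in place of $w_\ell$.

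(c) Put all labels of level above $\ell_0$ in $I_0$. Their squared coefficients sum to
\[
\lesssim\sum_{\ell_0<\ell\le\ell_1}2^{\ell_1-\ell}(\delta2^\ell h)^2\le2 .
\]
Group the other labels by their copy of $\mathcal P_{\ell_0}$ and by the key values in that copy's gate. A copy has $1/h$ words and at most $3/h$ joins. So the squared coefficients of one group sum to $\lesssim m\delta^2/h^3\le1$.

Any two such groups differ at a join of width $1$. There they either require $z\le-1/4$ and $z\ge1/4$ respectively, or require $y$ to be within $1/2$ of different keys. This gives the separation. Finally, $2\le M\le(2^\kappa+1)^{2\ell_1}$.
\end{proof}

\textbf{5) Extension to the whole space:} A bounded objective also has near-stationary points that are not maxima. We must make these hard to find as well.

\begin{lemma}\label{lem:ext}
There is a function $U=\sum_ac_af_a$ on $\R^m\times\R^{2n}$, with a fixed dictionary satisfying Lemma~\ref{lem:feat}, such that $k_S$ can be read off by a fixed rule from any point with $\|\nabla U\|<\delta$. The separation in Lemma~\ref{lem:feat}\textup{(c)} holds in the last $2n$ coordinates.
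\end{lemma}
\begin{proof}
Let $\varrho:\R\to[-4,4]$ be smooth, odd, nondecreasing, and $1$-Lipschitz, with bounded second derivative and $\varrho(t)=t$ on $[-3,3]$. Put $\tilde\xi_i=w(i)\varrho(\xi_i/w(i))$ and
\[
V(x,\xi)=\delta P(x,\tilde\xi)-\tfrac12\sum_i(|\xi_i|-2w(i))_+^2 .
\]
If some $|\xi_i|\ge3w(i)$, then \eqref{eq:in} gives $|\partial_iV|\ge w(i)\ge\delta$. Otherwise \eqref{eq:in} gives $\|\nabla V\|\ge\delta\|\nabla P\|$. Hence $\|\nabla V\|<\delta$ implies $\chi=1$. Substituting $\tilde\xi$ preserves the derivative bounds in the proof of Lemma~\ref{lem:feat}(b), and it preserves the separation in (c). Parts (b) and (c) then show that $E=V+\|\xi\|^2/2$ satisfies $|E|\lesssim1+\|\xi\|$ and $\|\nabla E\|\lesssim1$.

For $R\ge1$, define $\omega(t)=(R^2-t^2)/2$ on $[-R,R]$ and extend it by $\omega(t+2R)=-\omega(t)$. Tile $\R^{2n}$ by cubes centered at $2R\mathbb Z^{2n}$, and let $\Delta$ be the displacement of $\zeta\in\R^{2n}$ from its center. On each cube, $\sum_i\omega(\zeta_i)$ equals a constant plus $\sum_i\pm\Delta_i^2/2$. At least $n$ of the signs agree. Fix $n$ such coordinates of $\Delta$, call them $\xi$, and call their sign $-s$. On this cube, define
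\[
U(x,\zeta)=\sum_i\omega(\zeta_i)+s\,\big(1-\lambda(\|\Delta\|/R)\big)E(x,\xi).
\]
The second term vanishes near the boundary of the cube, and its gradient is $\lesssim1$ uniformly in $R$. The first has gradient norm $\|\Delta\|$. So for a suitable $R\lesssim1$, we have $\|\nabla U\|\ge1$ whenever $\|\Delta\|\ge R/4$. When $\|\Delta\|<R/4$, we have $\nabla_{x,\xi}U=s\nabla V$. Thus $\|\nabla U\|<\delta$ implies $\chi(x,\xi)=1$, which determines $k_S$.

Replace each feature by $s(1-\lambda(\|\Delta\|/R))f_a(x,\tilde\xi)$ on every cube. The rest of $U$ involves no secret and has $\|\cdot\|_*\lesssim1$. Add it to $I_0$ as one feature with coefficient $1$. Supports in different cubes are at distance at least $R$, so all parts of Lemma~\ref{lem:feat} persist.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{1) Policy and reward:} We have $m+2n\le d$, and we leave the remaining parameters unused. One device holds all parameters, and all devices have the same reward. An action is a pair $(\nu,\sigma)\in\{0,\dots,M\}\times\{\pm1\}^{\mathcal I}$, with independent components.

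Mollifying indicators of neighborhoods of the separated supports gives functions $b_1,\dots,b_M:\R^{2n}\to[0,1]$. They have disjoint supports, $\|b_\nu\|_*\lesssim1$, and $b_\nu=1$ on the support of group $I_\nu$. Choose $\nu=0$ with probability $1/2$. Otherwise choose $\nu\ge1$ with probability proportional to $(M-1)^{b_\nu(\zeta)}$. On the support of $I_\nu$, the probability of $\nu$ is then exactly $1/\mu_\nu$, where $\mu_0=2$ and $\mu_\nu=4$ for $\nu\ge1$.

Draw $\sigma$ with density $1+A^{-1}\sum_a\sigma_af_a$ relative to the uniform law. Define
\[
r_0(\nu,\sigma)=\frac{\mu_\nu}A\sum_{a\in I_\nu}c_a\sigma_a,\qquad\text{so that}\qquad\E r_0=U/A^2 .
\]
The reward $r$ is $r_0$ clipped to $[-1,1]$. Choose $A\lesssim1$ large enough for three things to hold. First, $|c_a|\le A$. Second, the density lies in $[1/2,3/2]$, by Lemma~\ref{lem:feat}(b). Third, $\E|r-r_0|\le\tau/4$ under every policy, by Lemma~\ref{lem:feat}(c) and Hoeffding's inequality for uniform signs.

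The scores and their Lipschitz constants are $\lesssim1$. So rescaling to $\theta=A'(x,\zeta)$, for some $A'\lesssim1$, gives $C_\psi=L_\psi=1$. Then
\[
\|\nabla J\|\ge\|\nabla_\theta\E r\|\ge\frac{\|\nabla U\|}{A^2A'}-\frac\tau4 .
\]
Fix $C_2$ so that $A^2A'\le L^{C_2}$. By Lemma~\ref{lem:ext}, every successful output determines $k_S$.

\textbf{2) The oracle:} Draw the secrets independently and uniformly. We may fix the algorithm's randomness and assume that it always makes $T\le\epsilon^{-2}$ queries. Since there is one state, conditioning on each action in turn writes a query as $\E[ru']$, for a function $u'$ of one action with $|u'|\le1$.

For $a\in I_j$, put $\hat u_a=\mu_j\E[u'\sigma_a\mathbf 1\{\nu=j\}]$. Then $\E[r_0u']=\sum_a(c_a/A)\hat u_a$. Bessel's inequality under the uniform law gives
\[
\sum_a\hat u_a^2\le\sum_j\mu_j^2\Pr(\nu=j)^2(3/2)^2\le36 .
\]
The true objective has at most $Z=3mS+1=O(\epsilon^{-2})$ terms. Call a label \emph{heavy} if $|\hat u_a|\ge\tau/(4Z)$. A query has at most $\Xi=36(4Z/\tau)^2$ heavy labels.

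The oracle sums $(c_a/A)\hat u_a$ over the heavy true terms and rounds to the nearest multiple of $\tau/2$. Clipping, discarding, and rounding each contribute an error of at most $\tau/4$. So the answer is valid, and it takes at most $9/\tau$ values. Since $S^2(T+1)\Xi=O(\tau^{-10})$, we can fix $C_1$ so that $S^2(T+1)\Xi\le2^\kappa/8$.

\textbf{3) No secret is skipped:} Say that a query \emph{exposes} $k_j$ if a true term of rank $j$ is heavy. In that case $k_j$ belongs to a list of at most $\Xi$ values determined by the query. Say also that a successful output exposes $k_S$.

Suppose that $k_j$ is never exposed but a later secret is. Before the first such exposure, all answers agree with those of an oracle that discards every term of rank at least $j$. By Lemma~\ref{lem:feat}(a), the queries and output against that oracle are independent of $k_{j+1},\dots,k_S$. Each secret has at least $2^\kappa$ values, so this event has probability at most $S(T+1)\Xi2^{-\kappa}$. Summing over $j$ shows that all secrets are exposed with probability at least $1/2-1/8$.

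\textbf{4) Counting:} If all secrets are exposed, they are determined by the $T$ answers together with one time and one list position per secret. Using $(T+1)\Xi\le2^\kappa$ and $m\ge16\kappa$, we obtain
\[
\frac38\le\frac{(9/\tau)^T\big((T+1)\Xi\big)^S}{2^{\kappa(S-S_0)+S_0m/8}}\le(9/\tau)^T\,2^{-S_0m/16}.
\]
Hence $T=\Omega(S_0m/L)$. Finally, $S_0m=m/(h\delta)\ge\frac12m^{2/3}\delta^{-5/3}$, and the definitions of $m$ and $\delta$ give the theorem.\qed

\section{Conclusion}\label{sec:conc}

We showed that scalar reward consensus can reach stationary policies with no error floor. With common information, $\tO(\min\{d,1/\epsilon\}^{2/3}\epsilon^{-5/6})$ scalars per link suffice, and this count is optimal up to logarithms in the statistical query model. With private policies, $\tO(\sqrt d/\epsilon)$ scalars suffice.

These guarantees concern new algorithms, not the algorithm of \cite{Oh25}, and we have not tested them numerically. The lower bound does not cover protocols that exchange individual sampled rewards or nonlinear functions of them. Extending it to such protocols, and finding the optimal count for private policies, remain open.

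\end{document}
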